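# Conflict-Avoidant Actor-Critic Can Lose Every Task to an Arbitrarily Small Critic Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conflict-avoidant (CA) multi-task actor-critic methods reweight the tasks so that each update improves all of them. With linear critics, their known guarantees degrade continuously with the function approximation error $\epsilon_{\rm app}$. We ask whether the returns of the tasks do so too, and show that they do not. We construct a fixed finite two-task MDP with tabular softmax policies, in which one policy is nearly optimal for both tasks. We equip it with TD critics whose error is arbitrarily small, uniformly over states, actions and policies. From almost every initial policy, conflict-avoidant updates drive *both* tasks to nearly their worst returns and keep them there. The collapse takes $\Theta(\epsilon_{\rm app}^{-2})$ steps, which is the fastest possible. Under any fixed preference, the same critics have no effect on the returns. We also show that, in any multi-task problem padded with reward-irrelevant states, arbitrarily small critic errors can impose any long-run preference. Finally, a simple audit that does not know $\epsilon_{\rm app}$ limits the loss of every task to $\mathcal O(\epsilon_{\rm app})$ for all time.

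## I. Introduction

In multi-task reinforcement learning (MTRL), one policy $\pi_\theta$ is trained on $K$ tasks, with the goal of making every entry of
$$J(\theta)=(J^1(\theta),\dots,J^K(\theta))$$
large. Ascending a fixed weighted sum of the returns may sacrifice some tasks. Dynamic weighting avoids this by following the conflict-avoidant (CA) direction [2], [3]. With exact gradients and small steps, no task is ever worse off than it was earlier in the run.

Wang, Xiao, Ban, Ji and Zou [1] analyzed this idea in the actor-critic setting. Their algorithm, MTAC, uses linear TD critics, so its gradients carry a bias that no amount of data removes. They prove that it finds an $(\epsilon+\epsilon_{\rm app})$-accurate Pareto stationary policy. They also prove that the updates of its CA option stay within $\mathcal O(\epsilon+\sqrt{\epsilon_{\rm app}})$ of the CA direction.

Both bounds concern gradients. Neither says how much return a task can lose over a whole run, although this is what conflict avoidance is meant to control. This leads to our question:

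*Does a small function approximation error cause only a small loss to the tasks that conflict avoidance is supposed to protect?*

There are reasons to expect that it does. For one objective, a small bias causes a small loss however long the run is. The bias is also not chosen freely at each step, since it comes from the TD fixed point of a fixed feature map. Finally, a CA update must look good to the critic of every task.

### A. Contributions

We answer the question in the negative and determine the time scale of the failure.

**Collapse of all tasks.** Theorem 1 gives one MDP and a family of critics with $\epsilon_{\rm app}\to0$ for which both tasks fall from nearly their best to nearly their worst returns. The critics are exact at every state where the action matters. The result covers a class of weighting rules that includes MTAC-CA, MTAC-FC with a small actor step, and normalized Nash-MTL. Diminishing step sizes with an infinite sum do not prevent it.

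**A sharp time scale.** A task loses at most $\mathcal O(\epsilon_{\rm app}^2)$ per step in the long run (Proposition 2), and the collapse attains this rate. No fixed preference can produce such a collapse (Proposition 3).

**Arbitrary preferences.** After reward-irrelevant states are added to any problem, critic errors of any small size can steer the weights close to any prescribed vector (Theorem 2).

**A parameter-free repair.** Comparing estimated returns once per unit of path length bounds every loss by $\mathcal O(\epsilon_{\rm app})$ and preserves the stationarity guarantee (Theorem 3).

The main technical ingredient is an explicit linear TD critic that reports a small improvement forever, while the policy circles through parameters that do not affect the return. A conflict-avoidant rule lets a task pay for this imaginary gain with a real loss. In our instance the two tasks pay in turn.

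## II. Related works

**Dynamic weighting and its theory.** The CA direction comes from multiple-gradient descent [2], [3], and it is only $1/2$-Hölder continuous [4]. Other non-conflicting rules are studied in [5]–[7]. Sampling noise can bias these rules and prevent convergence [8]. Stochastic analyses such as [9]–[11] control stationarity or the CA distance as that bias is reduced. Critics with non-vanishing error are treated in [1] and, for a common transition kernel, in [12]. To our knowledge, the loss that such an error accumulates has not been studied.

**Inexact gradients.** Peitz and Dellnitz [13] use known error bounds to certify common descent, and stop when this is no longer possible. For one objective, Tadić and Doucet [14] and Bolte et al. [15] show that a small persistent bias has a small asymptotic effect. Proposition 3 adapts their Sard–Łojasiewicz argument and is included for comparison. Theorem 1 shows that this protection of the objective values does not extend to conflict-avoidant methods.

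**Pathologies of approximate critics.** The closest negative result is that of Young and Sutton [16], where approximate evaluation leads to the worst policy. Their examples rely on large errors at rarely visited states. Our error tends to zero uniformly while the MDP stays fixed. Our mechanism resembles the money pump of decision theory [17]. The circling policy combines the conserved quantity of learning in zero-sum games [18] with a damping term of van der Pol type.

## III. Problem formulation

We use the model of [1]. Task $k\in[K]$ is an MDP $(\mathcal S,\mathcal A,\gamma,P_k,r_k)$ with $r_k\in[0,1]$ and initial distribution $\xi^k$. Let $d^k_\theta$ be its normalized discounted visitation distribution and $Q^k_\theta$ its action-value function, and let $\psi_\theta=\nabla\log\pi_\theta$. We scale returns by $1-\gamma$, so that
$$J^k(\theta)=\mathbb E_{d^k_\theta}[r_k]\in[0,1],\qquad \nabla J^k(\theta)=\mathbb E_{d^k_\theta}[Q^k_\theta\psi_\theta].$$
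The normalized return is $\bar J^k=(J^k-\inf J^k)/(\sup J^k-\inf J^k)$.

The critic $\widehat Q^k_\theta=(\phi^k)^\top w$ is the TD fixed point:
$$\mathbb E_{d^k_\theta}\Big[\phi^k(s,a)\big(r_k(s,a)+\gamma\widehat Q^k_\theta(s',a')-\widehat Q^k_\theta(s,a)\big)\Big]=0. \tag{1}$$
Let $A^k_\theta$ be the matrix multiplying $w$ in (1). The reported gradient, its error and the function approximation error are
$$\hat g^k=\mathbb E_{d^k_\theta}[\widehat Q^k_\theta\psi_\theta],\qquad e^k=\hat g^k-\nabla J^k,\qquad \epsilon_{\rm app}=\sup_{\theta,k}\|\widehat Q^k_\theta-Q^k_\theta\|_{L^2(d^k_\theta)}.$$

Let $\Lambda$ be the simplex over $[K]$. The CA direction $\varrho^*(\theta)$ is the point of least norm in the convex hull of the $\nabla J^k(\theta)$. A policy is $\epsilon$-accurate Pareto stationary if $\|\varrho^*\|^2\le\epsilon$.

A *run* is a sequence
$$\theta_{t+1}=\theta_t+\beta_t\varrho_t,\qquad \varrho_t=\sum_k\lambda_{t,k}\,\hat g^k_t,\qquad \lambda_t\in\Lambda, \tag{2}$$
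where $\hat g^k_t=\hat g^k(\theta_t)$, $\beta_t\in(0,1]$, and $S_t:=\sum_{i<t}\beta_i\to\infty$. Expectations are exact in (2), so function approximation is the only source of error.

**Definition 1.** Let $\mu\in(0,1]$ and $\kappa\ge0$. A run is *$(\mu,\kappa)$-conflict-avoidant* if, for every task $k$ and all $s<t$,
$$\sum_{i=s}^{t-1}\beta_i\big(\langle\hat g^k_i,\varrho_i\rangle-\mu\|\varrho_i\|^2\big)\ge-\kappa .$$

Thus every critic reports progress over every interval, up to a slack $\kappa$. The weights may depend on the history in any way.

## IV. Main Results

### A. Algorithm design

With exact expectations, the two weight updates of [1] are as follows.

- **MTAC-CA:** $\lambda_t$ minimizes $\|\sum_k\lambda_k\hat g^k_t\|$ over $\Lambda$.
- **MTAC-FC:** $\beta_t=\beta$, and $\lambda_{t+1}$ is the projection onto $\Lambda$ of $\lambda_t-c\,(\langle\hat g^k_t,\varrho_t\rangle)_{k\in[K]}$.

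Let $G$ be a bound on the norms of the reported gradients.

**Proposition 1.** MTAC-CA is $(1,0)$-conflict-avoidant. MTAC-FC is $(1/2,\beta/c)$-conflict-avoidant if $c\le1/(KG^2)$. Weights that make $\lambda_{t,k}\langle\hat g^k_t,\varrho_t\rangle$ equal for all $k$, as the normalized weights of Nash-MTL [5] do, are $(1/K,0)$-conflict-avoidant.

Our repair leaves the CA direction unchanged. It uses the return estimates $\widehat J^k(\theta)=(1-\gamma)\mathbb E_{s\sim\xi^k,a\sim\pi_\theta}[\widehat Q^k_\theta(s,a)]$. Since $(1-\gamma)\xi^k\pi_\theta\le d^k_\theta$, their error is at most $\epsilon_{\rm app}$.

> **Algorithm 1: MTAC-CA with an audit**
>
> 1. Set $\ell=0$ and $J_{\rm ref}=\widehat J(\theta_0)$.
> 2. For $t=0,\dots,T-1$:
>    - Take the MTAC-CA step $\theta_{t+1}=\theta_t+\beta\varrho_t$, and add $\beta\|\varrho_t\|$ to $\ell$.
>    - If $\ell\ge1$, audit. Leave the loop if $\widehat J^k(\theta_{t+1})<J^k_{\rm ref}$ for some $k$. Otherwise set $J_{\rm ref}=\widehat J(\theta_{t+1})$ and $\ell=0$.
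> 3. Output the iterate $\theta_t$ with the smallest $\|\varrho_t\|$.

### B. Theoretical analysis

#### 1) Assumptions

**Assumption 1.** For all $\theta$ and $k$, we have $\|\psi_\theta\|,\|\phi^k\|\le C_\phi$ and $w^\top A^k_\theta w\le-\lambda_A\|w\|^2$ with $\lambda_A>0$. Each $\nabla J^k$ is $L$-Lipschitz.

In particular, $\|e^k\|\le C_\phi\epsilon_{\rm app}$. The analysis in [1] also assumes ergodicity and access to samples from $d^k_\theta$. We read that condition as referring to the chain that restarts from $\xi^k$ with probability $1-\gamma$, for which it always holds.

#### 2) The loss caused by critic error

**Proposition 2.** Under Assumption 1, consider a $(\mu,\kappa)$-conflict-avoidant run with $\beta_t\le\mu/(2L)$. For every fixed $\lambda\in\Lambda$ and all $s<t$,
$$\lambda^\top J(\theta_t)-\lambda^\top J(\theta_s)\ge-\kappa+\sum_{i=s}^{t-1}\beta_i\Big(\frac\mu2\|\varrho_i\|^2-\frac1\mu\Big\|\sum_k\lambda_ke^k_i\Big\|^2\Big). \tag{3}$$
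Hence no task loses more than $\kappa+C_\phi^2\epsilon_{\rm app}^2(S_t-S_s)/\mu$, and
$$\frac1{S_T}\sum_{t<T}\beta_t\|\varrho^*(\theta_t)\|^2=\mathcal O\Big(\frac{1+\kappa}{S_T}+\epsilon_{\rm app}^2\Big).$$

The loss bound grows with the length of the run. Our main result shows that this growth is real, and that it can affect all tasks.

**Theorem 1.** Fix $\delta\in(0,1/4]$ and $\mu\in(0,1]$. There are a finite two-task MDP with two actions, constants $\kappa_0,\varepsilon_0>0$, and feature maps $\phi_\varepsilon$ for $0<\varepsilon\le\varepsilon_0$, such that the following hold for tabular softmax policies.

1. Assumption 1 holds with constants independent of $\varepsilon$, and
$$\epsilon_{\rm app}\le\sup_{\theta,k,s,a}|\widehat Q^k_\theta(s,a)-Q^k_\theta(s,a)|=\mathcal O(\varepsilon).$$
At every state where the two actions have different values, the critics are exact and the visitation probability is bounded below uniformly in $\theta$.
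2. On a nonempty open set of parameters, $\bar J^1>1-\delta$ and $\bar J^2>1-\delta$.
3. For every $\theta_0$ outside a subspace of codimension two, there is a constant $C(\theta_0)$, independent of $\varepsilon$, such that every $(\mu,\kappa_0)$-conflict-avoidant run from $\theta_0$ satisfies
$$\bar J^1(\theta_t)\le2\delta\quad\text{and}\quad\bar J^2(\theta_t)\le2\delta\qquad\text{whenever } S_t\ge C(\theta_0)\,\varepsilon^{-2}.$$

**Corollary 1.** Take $\mu=1/2$ and almost any initial point in the open set of Theorem 1. Run MTAC-CA with a constant step $\beta\le1$, or MTAC-FC with $c\le1/(2G^2)$ and $\beta\le\min\{1,\kappa_0c\}$. Both normalized returns fall from above $1-\delta$ to at most $2\delta$, and this takes $\Theta(\epsilon_{\rm app}^{-2}/\beta)$ steps.

The usual criteria do not detect the failure. These runs satisfy the stationarity bound of Proposition 2, and the CA distance of MTAC-CA is $\mathcal O(\sqrt{\epsilon_{\rm app}})$ at every step [1], [4].

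*Sampling.* Both MTAC updates are continuous functions of the current iterate. Fix $\varepsilon$ and a time $T$ after the collapse. Suppose that sampled updates converge in probability to the exact ones, locally uniformly, as the batch sizes grow. Induction over $t\le T$ then gives $\bar J^1(\theta_T),\bar J^2(\theta_T)\le3\delta$ with probability tending to one.

*A common kernel.* Take the disjoint union of the two MDPs, start in each with probability $1/2$, and tie the logits of corresponding states. Give task $k$ rewards and features only on its own copy. All returns and reported gradients are halved. So the collapse also occurs with a common kernel and a log-linear policy.

A fixed preference behaves differently in every finite MDP.

**Proposition 3.** Fix a finite multi-task MDP with tabular softmax policies and a vector $\lambda\in\Lambda$. There are $C,p>0$ such that, for any critics, every run with $\lambda_t\equiv\lambda$ and $\beta_t\le1/L$ satisfies
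$$\lambda^\top J(\theta_t)\ge\lambda^\top J(\theta_s)-C\epsilon_{\rm app}^{\,p}\qquad\text{for all } s\le t.$$

#### 3) Critic errors can select the preference

Take any $K$-task problem that satisfies Assumption 1 with $\epsilon_{\rm app}=0$. In its *padded* version, half of the episodes start in $K$ copies of the finite component of Appendix B. The new states have their own softmax logits. These logits do not affect the returns, which become $\frac12J^k+\text{const}$.

**Theorem 2.** Let $\bar\lambda\in\Lambda$ and $\eta\in(0,1]$. For all small $\varepsilon>0$, the padded problem has critics with $\epsilon_{\rm app}=\mathcal O(\varepsilon)$ that are exact on the original states and have the following property. From almost every $\theta_0$, every $(\mu,\kappa)$-conflict-avoidant run with $\beta_t\le\mu/(2L)$ satisfies
$$\limsup_{T\to\infty}\frac1{S_T}\sum_{t<T}\beta_t\Big(\|\lambda_t-\bar\lambda\|^2+\|\nabla(\bar\lambda^\top J)(\theta_t)\|^2\Big)\le C\eta^2 .$$
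The constant $C$ does not depend on $\varepsilon$, $\eta$ or $\kappa$.

In the long run, dynamic weighting then acts as a fixed preference chosen by the critic errors. If $\bar\lambda$ is a vertex of $\Lambda$, it serves a single task.

#### 4) Analysis of the audit

**Theorem 3.** Suppose that each $\nabla J^k$ is $L$-Lipschitz and $\beta\le\min\{1/L,1/G\}$. Suppose also that all gradient and return estimates used by Algorithm 1 have error at most $\bar\epsilon$. Then, for every task and all iterates $s\le t$,
$$J^k(\theta_t)\ge J^k(\theta_s)-6\bar\epsilon ,$$
and the output satisfies $\|\varrho^*\|\le7\bar\epsilon+2/\sqrt{\beta T}$.

With exact expectations, one can take $\bar\epsilon=\max\{1,C_\phi\}\epsilon_{\rm app}$. Sampling errors are added to $\bar\epsilon$. The algorithm does not use its value.

## V. Proof sketch (Theorem 1)

**Step 1 (Endless reported progress).** We build two states at which the actions have equal values, but the TD error makes the two logits circle forever. A task that visits these states sees a spurious gradient of size $\Theta(\varepsilon)$, proportional to how often it visits them.

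**Step 2 (Two bad trades).** The returns depend on two other logits, $x$ and $y$. Lowering $x$ gives task 1 a gain of $\delta$ and costs task 2 almost everything. Lowering $y$ does the same with the roles exchanged.

**Step 3 (Task 2 pays).** While task 2 is doing well, it visits the circling states much more often than task 1. Conflict avoidance then puts almost all the weight on task 1, and $x$ falls.

**Step 4 (The first trade cannot be undone).** The two kernels differ, so that task 2 barely responds to $x$ once $x$ is low. In that region a potential $\Psi(x,y)$ decreases under every choice of weights. Raising $x$ would therefore lower $y$ and hurt task 1, whose critic is accurate enough to object.

**Step 5 (Task 1 pays).** If $y$ stays high, the decrease of $\Psi$ pushes $x$ so low that task 1 has the larger spurious gradient. The roles reverse, and $y$ falls.

## VI. Conclusion

A small CA distance and approximate Pareto stationarity do not protect the tasks from a persistent critic error, however small. The loss can be nearly total after $\Theta(\epsilon_{\rm app}^{-2})$ steps, and checking the returns prevents it. Our construction is a worst case: it uses redundant policy parameters, and its discount factor and constants depend on $\delta$. We do not know how often the effect occurs in practice, or whether a permanent collapse is possible with both a common kernel and tabular policies.

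## Appendix A. Notations and basic estimates

Let $\sigma(v)=1/(1+\exp(-v))$. At a state with actions $a=\pm1$ we use one logit, so that $\pi_\theta(a|s)=\sigma(a\theta_s)$. Using one logit per action only rescales the step size. The coordinate of a reported gradient at such a state is
$$d(s)\,\sigma'(\theta_s)\big(\widehat Q(s,+)-\widehat Q(s,-)\big). \tag{4}$$
Since $1/\sigma'(v)=2+2\cosh v$,
$$\sigma'(v)/\sigma'(v')\le\exp|v-v'|. \tag{5}$$
The flow equation for $d$ gives $\gamma\,\mathbb E_d[f(s',a')^2]\le\mathbb E_d[f(s,a)^2]$ for every $f$. By Cauchy–Schwarz,
$$w^\top Aw\le-(1-\sqrt\gamma)\,\mathbb E_d[(\phi^\top w)^2]. \tag{6}$$

**Proof of Proposition 1.** The optimality condition for the point of least norm is $\langle\hat g^k_t,\varrho_t\rangle\ge\|\varrho_t\|^2$, which proves the first claim.

For MTAC-FC we use the telescoping argument of [1], [10]. Let $\mathbf 1_k$ be a vertex of $\Lambda$. Projection is nonexpansive, so
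$$\|\lambda_{t+1}-\mathbf 1_k\|^2\le\|\lambda_t-\mathbf 1_k\|^2+2c\big(\langle\hat g^k_t,\varrho_t\rangle-\|\varrho_t\|^2\big)+c^2KG^2\|\varrho_t\|^2 .$$
Use $cKG^2\le1$, sum over the interval, and note that $\|\lambda_s-\mathbf 1_k\|^2\le2$.

In the last case, the $K$ equal terms sum to $\|\varrho_t\|^2$, and $\lambda_{t,k}\le1$. ∎

**Proof of Proposition 2.** Let $F=\lambda^\top J$, $\hat g=\sum_k\lambda_k\hat g^k_i$ and $e=\sum_k\lambda_ke^k_i$. Smoothness and $L\beta_i\le\mu/2$ give
$$F(\theta_{i+1})-F(\theta_i)\ge\beta_i\Big(\langle\hat g,\varrho_i\rangle-\langle e,\varrho_i\rangle-\frac\mu4\|\varrho_i\|^2\Big).$$
Bound $\langle e,\varrho_i\rangle$ by $\frac\mu4\|\varrho_i\|^2+\frac1\mu\|e\|^2$, sum, and apply Definition 1. This proves (3). The two consequences follow from $J^k\in[0,1]$, $\|e^k\|\le C_\phi\epsilon_{\rm app}$ and $\|\varrho^*(\theta_t)\|\le\|\varrho_t\|+C_\phi\epsilon_{\rm app}$. ∎

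## Appendix B. Critic part: a TD fixed point that reports progress forever

The *idle component* has states $O,B,Z_1,Z_2$, an absorbing sink $\bot$, and leaves $(i,a,\varsigma)\in\{1,2\}\times\{\pm1\}\times\{\pm1\}^5$.

- State $B$ moves to $Z_1$ or $Z_2$ with equal probability.
- Action $a$ at $Z_i$ moves to the leaf $(i,a,\varsigma)$, with $\varsigma$ uniform.
- The leaves and $O$ move to $\bot$.

The reward is 1 at $O$ and 0 elsewhere, so the same is true of $Q$. Within the component, only $O$, $B$ and $\bot$ may have initial mass. Transitions from outside may enter only $B$ and $\bot$.

Let $u_i$ be the logit at $Z_i$, and let $z_i=\tanh(u_i/2)$ be the mean action there.

The critic has seven weights $w_0,w_1,w_2,p_1,p_2,q_1,q_2$, used nowhere else. Its features depend on two numbers $\omega,\tau$ and are defined by
$$\widehat Q(O,\cdot)=w_0,\quad \widehat Q(B,\cdot)=\widehat Q(\bot,\cdot)=0,\quad \widehat Q(Z_i,a)=aw_i,\quad \widehat Q((i,a,\varsigma),\cdot)=\sum_{j=1}^5\varsigma_j\ell_j,$$
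where
$$\ell_1=w_{3-i}-(-1)^i\omega aw_0,\quad \ell_2=w_i-\tau aw_0,\quad \ell_3=w_i-ap_i,\quad \ell_4=p_i-aq_i,\quad \ell_5=q_i+16\tau aw_0 .$$

To state the fixed point, define
$$\Phi(z)=z-\frac{16z^3}{4-z^2},\qquad D(z)=3+\frac1\gamma-\frac{2z^2}{4-z^2},\qquad \chi(v)=\frac{\sigma'(v)}{D(\tanh(v/2))},$$
$$R(u)=\big(\chi(u_1)z_2,\,-\chi(u_2)z_1\big),\qquad N(u)=\big(\chi(u_1)\Phi(z_1),\,\chi(u_2)\Phi(z_2)\big).$$
On $[-1,1]$ we have $D\ge3$ and $|\Phi(z)|\le5|z|$. Hence $\|R\|,\|N\|\le1$.

**Lemma 1.** Suppose $|\omega|,|\tau|\le\varepsilon\le1/40$ and $0<d(B)\le2d(O)$. At the TD fixed point, $1/2\le1-516\varepsilon^2\le w_0\le1$, and $|\widehat Q-Q|=\mathcal O(\varepsilon)$ on the component. The reported gradient in the coordinates $u$ is
$$\gamma\,d(B)\,w_0\,\big(\omega R(u)+\tau N(u)\big), \tag{7}$$
and it is zero at the other states of the component. If $d(B)$ is bounded below, the component's block of $A$ is uniformly negative definite.

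*Proof.* The seven features are nonzero only at $O$, the $Z_i$ and the leaves. From each of these states, the next value of $\widehat Q$ has conditional mean zero. So the seven equations in (1) are the normal equations for minimizing
$$d(O)(w_0-1)^2+\frac\gamma2d(B)\,\mathcal E,\qquad \mathcal E=\sum_{i=1}^2\Big(w_i^2+\gamma\,\mathbb E_{a\sim\pi(\cdot|Z_i)}\sum_j\ell_j^2\Big).$$
For each $a$, the map $(w_i,p_i,q_i)\mapsto(w_i,\ell_3,\ell_4)$ is invertible and does not depend on $\omega$ or $\tau$. Together with (6), this proves the last claim.

Differentiating in $q_i$, $p_i$ and $w_i$ gives
$$2q_i=z_i(p_i-16\tau w_0),\qquad 2p_i=z_i(w_i+q_i),$$
$$(3+1/\gamma)w_i=z_ip_i+w_0\big((-1)^{i+1}\omega z_{3-i}+\tau z_i\big).$$
The first two equations yield $p_i=(2z_iw_i-16\tau z_i^2w_0)/(4-z_i^2)$. Substituting into the third,
$$D(z_i)\,w_i=w_0\big((-1)^{i+1}\omega z_{3-i}+\tau\Phi(z_i)\big).$$
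Now (7) follows from (4) and $d(Z_i)=\gamma d(B)/2$. At the other states, $\widehat Q$ does not depend on the action.

For fixed $w_0$, the minimum of $\mathcal E$ has the form $w_0^2\mathcal E^*$. Setting the other weights to zero shows that $0\le\mathcal E^*\le2(\omega^2+257\tau^2)\le516\varepsilon^2$. Thus
$$w_0=\Big(1+\frac{\gamma d(B)}{2d(O)}\mathcal E^*\Big)^{-1}\in[1-516\varepsilon^2,1].$$
The formulas above show that the other six weights, and hence all $\ell_j$, are $\mathcal O(\varepsilon)$. ∎

The next lemma shows that the rotation field $R$ never fades along a run.

**Lemma 2.** There is $c_1\in(0,1]$, depending only on $\gamma$, with the following property. For each $M\ge1$ there is $\tau_{\max}>0$ such that, if
$$u_{t+1}=u_t+\omega_tR(u_t)+\tau_tN(u_t),\qquad 0\le\tau_t\le\tau_{\max},\qquad|\omega_t|\le M\tau_t,$$
and the initial point is nonzero, then $\|R(u_t)\|\ge c_1$ whenever $\sum_{i<t}\tau_i\ge C$. Here $C$ depends only on $\gamma$ and the initial point.

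*Proof.* Let
$$H(u)=\sum_{i=1}^2\int_0^{u_i}\frac{\tanh(v/2)}{\chi(v)}\,dv .$$
This function is positive away from the origin and has compact sublevel sets. Directly, $\langle\nabla H,R\rangle=0$ and $\langle\nabla H,N\rangle=\sum_iz_i\Phi(z_i)$. Moreover,
$$\|z\|^2-\tfrac{16}3\|z\|^4\le\sum_iz_i\Phi(z_i)\le\|z\|^2-2\|z\|^4 .$$

One step changes coordinate $i$ by at most $(M+5)\tau_t\sigma'(u_i)\|z\|$. The Hessian of $H$ is diagonal, with entries $\mathcal O(1/\sigma'(u_i))$. By (5), the Taylor remainder is $\mathcal O(M^2\tau_t^2\|z\|^2)$. For small $\tau_{\max}$, the increment of $H$ is therefore $\mathcal O(\tau_t)$ everywhere, and

- it is at least $\tau_t\|z\|^2/4$ when $\|z\|^2\le1/8$;
- it is at most $-\tau_t\|z\|^2/4$ when $\|z\|^2\ge3/4$.

Choose $H_->0$ so that $H\le2H_-$ implies $\|z\|^2\le1/8$. Choose $H_+\ge4H_-$ so that $H\ge H_+/2$ implies $\|z\|^2\ge3/4$. Both depend only on $\gamma$. Reduce $\tau_{\max}$ so that every increment has size at most $H_-$.

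Then the compact set $\mathcal K=\{H_-\le H\le H_+\}$ is invariant, and no step jumps over it. Outside $\mathcal K$, the value of $H$ moves monotonically toward $[H_-,H_+]$. So $\|z\|$ stays bounded below there, in terms of the initial point, and $\mathcal K$ is reached once $\sum_i\tau_i\ge C$. Finally, $R$ vanishes only at the origin. Take $c_1=\min\{1,\min_{\mathcal K}\|R\|\}$. ∎

## Appendix C. Proof of Theorem 1 and Corollary 1

### A. The instance

Choose the constants in the following order, with $c_1$ from Lemma 2:
$$\nu=\frac{\mu\delta^2}{5000},\quad\gamma=\sqrt{1-\nu},\quad\iota=\frac{\delta\nu}{16},\quad\eta=\frac{\mu c_1\iota}{128},\quad b_1=\eta\nu,\quad b_2=\eta^2\nu,\quad\zeta=\frac{1-\gamma}8,\quad\kappa_0=\frac{\zeta\delta^2}4 .$$
The threshold $\varepsilon_0$ is chosen last, small in terms of these.

The MDP has one idle component and two states $X,Y$, with logits $x,y$ and the following rewards.

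| | $(X,+)$ | $(X,-)$ | $(Y,+)$ | $(Y,-)$ |
|---|---|---|---|---|
| Task 1 | $0$ | $\delta$ | $1$ | $0$ |
| Task 2 | $\nu/(1+\gamma^2)$ | $0$ | $0$ | $\delta$ |

In task 2, the pair $(X,+)$ moves to $X$ with probability $\gamma$ and to $B$ otherwise. In all other cases these pairs move to $\bot$.

Each of the four pairs also has a *twin* state, which keeps the critic well conditioned. Both actions at a twin have the reward and transitions of its pair, with $B$ replaced by $\bot$. Task $k$ starts at each of $X$, $Y$, $O$ and the four twins with probability $1/8$. It starts at $B$ with probability $b_k/8$, and at $\bot$ otherwise.

The two tasks use the same features. There is one indicator feature for each pair together with its twin. The idle component uses $(\omega,\tau)=(\varepsilon,c_1\varepsilon/2)$.

**Returns.** Write $d_k=d^k_\theta$ and
$$m(x)=\frac{\nu\sigma(x)}{1-\gamma^2\sigma(x)}=\sigma(x+\log\nu).$$
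The flow equation $d_2(X)=\zeta+\gamma^2(\sigma(x)d_2(X)+\zeta)$ gives $d_2(X,+)=\zeta(1+\gamma^2)m(x)/\nu$. Therefore $J^k=\zeta f_k+\text{const}$, where
$$f_1=\sigma(y)+\delta\sigma(-x),\qquad f_2=m(x)+\delta\sigma(-y).$$
Thus $\bar J^k=f_k/(1+\delta)$. Both normalized returns tend to $1/(1+\delta)>1-\delta$ as $x,y\to\infty$. This proves part 2.

**Critics.** We have $d_k(O)=\zeta$ and
$$d_1(B)=\zeta b_1,\qquad d_2(B)=\zeta\Big(b_2+\frac{\gamma(1+\gamma^2)}{1+\gamma}m(x)\Big),$$
so Lemma 1 applies. At $B$ and $\bot$ we have $\widehat Q=Q=0$. The equations (1) for the four indicator features are therefore the Bellman equations, and the critics are exact at $X$, $Y$ and the twins. Each of these states has visitation probability at least $\zeta$. With Lemma 1 and (6), this proves part 1.

### B. The dynamics

From now on, divide all returns, gradients, errors and directions by $\zeta$, keeping the same letters. The run becomes a $(\mu,\delta^2/4)$-conflict-avoidant run for $f_1,f_2$, with step sizes $h_t=\zeta\beta_t\le\mu/2$. The $f_k$ are 1-smooth, so (3) applies. By *time* we mean the sum of the $h_t$. Constants in $\mathcal O(\cdot)$ may depend on $\delta,\mu,\theta_0$, but not on $\varepsilon$ or the run.

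The two relevant logits satisfy
$$x_{t+1}=x_t+h_t\sigma'(x_t)\big(\Gamma(x_t)\lambda_{t,2}-\delta\lambda_{t,1}\big),\qquad y_{t+1}=y_t+h_t\sigma'(y_t)\big(\lambda_{t,1}-\delta\lambda_{t,2}\big), \tag{8}$$
where
$$\Gamma(x)=\frac{m'(x)}{\sigma'(x)}=\frac{\nu(1+\exp x)^2}{(1+\nu\exp x)^2}.$$
Each logit moves by at most $1/4$ per step. We have $\Gamma\le1/\nu$ everywhere, and $\Gamma(x)\le71\nu\le\delta^2/64$ for $x\le2$.

Let $U(v)=2v+2\sinh v$, so that $U'=1/\sigma'$. By the mean value theorem and (5),
$$\begin{aligned}U(x_{t+1})-U(x_t)&\le h_t\big(2\Gamma(x_t)\lambda_{t,2}-\tfrac\delta2\lambda_{t,1}\big),\\ U(y_{t+1})-U(y_t)&\le h_t\big(2\lambda_{t,1}-\tfrac\delta2\lambda_{t,2}\big).\end{aligned} \tag{9}$$
In particular, $U(x_t)$ and $U(y_t)$ grow at most linearly in time. The potential $\Psi_t=U(x_t)+\frac\delta8U(y_t)$ is increasing in both logits. By (9), for any weights,
$$x_t\le2\quad\Longrightarrow\quad\Psi_{t+1}-\Psi_t\le-h_t\Big(\frac\delta4\lambda_{t,1}+\frac{\delta^2}{32}\lambda_{t,2}\Big)\le-\frac{\delta^2}{32}h_t . \tag{10}$$

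By Lemma 1, the errors lie in the coordinates $u$ and equal $e^k_t=\varepsilon\alpha_{t,k}V(u_t)$, where $V=R+\frac{c_1}2N$ and
$$\frac{b_1}8\le\alpha_{t,1}\le b_1,\qquad \frac{b_2+m(x_t)}8\le\alpha_{t,2}\le b_2+m(x_t). \tag{11}$$

Assume that the initial value of $u$ is nonzero, which excludes a subspace of codimension two. Apply Lemma 2 with $M=2/c_1$ and $\omega_t=h_t\varepsilon\sum_k\lambda_{t,k}\alpha_{t,k}\in[h_t\varepsilon b_2/8,\,2\varepsilon]$. It gives an index $t_0$, reached in time $\mathcal O(1/\varepsilon)$, such that $c_1/2\le\|V(u_t)\|\le2$ for all $t\ge t_0$.

Say that a step $t\ge t_0$ *favors task 1* if $x_t\ge0$, and *favors task 2* if $m(x_t)\le b_2$. Call $x$ the logit of task 1 and $y$ the logit of task 2. Define $y^*$ by $\sigma(y^*)=\delta$, and put $I_1=[0,2]$ and $I_2=[y^*-2,y^*]$.

**Lemma 3.** There is a constant $C_1$ such that the following hold whenever all the steps $s,\dots,t-1$ favor task $k$.

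(a) If these steps take time $\mathcal T\ge C_1\varepsilon^{-2}$, then $U$ of the logit of task $k$ falls by at least $\delta\mathcal T/4$.

(b) If that logit lies in $I_k$ at each of these steps, then $f_k(\theta_t)\ge f_k(\theta_s)-\delta^2/4$.

*Proof.* Let $j$ be the other task. Put $\bar\alpha=\nu/16$ if $k=1$, and $\bar\alpha=\eta\nu/8$ if $k=2$. Since $m(0)\ge\nu/2$, (11) gives $\alpha_{i,j}\ge\bar\alpha$ and $\alpha_{i,k}\le16\eta\bar\alpha$ in both cases. Hence
$$\|\varrho_i\|\ge\tfrac12c_1\bar\alpha\varepsilon\lambda_{i,j},\qquad\|e^k_i\|\le32\eta\bar\alpha\varepsilon=\tfrac14\mu c_1\iota\bar\alpha\varepsilon .$$
It follows that
$$W_i:=\frac\mu2\|\varrho_i\|^2-\frac1\mu\|e^k_i\|^2\ge\frac{\mu c_1^2\bar\alpha^2\varepsilon^2}8\Big(\lambda_{i,j}^2-\frac{\iota^2}2\Big). \tag{12}$$
By (3), $f_k(\theta_t)-f_k(\theta_s)\ge-\delta^2/4+\sum_ih_iW_i$.

(a) Since $0\le f_k\le1+\delta$, we get $\sum_ih_iW_i\le2$. If $C_1$ is large, (12) shows that the time average of $\lambda_{i,j}^2$ is at most $\iota^2$. So the time average of $\lambda_{i,j}$ is at most $\iota$. By (9), each increment of $U$ of the logit is at most $h_i(3\lambda_{i,j}/\nu-\delta/2)$. Since $3\iota/\nu\le\delta/4$, the claim follows.

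(b) It suffices to show that $W_i\ge0$. If $\lambda_{i,j}\ge\iota$, use (12). Otherwise, by (8), the coordinate of $\varrho_i$ at the logit of task $k$ has size at least $\frac\delta4\min_{I_k}\sigma'$. This is a positive constant, whereas $\|e^k_i\|\le4\varepsilon$. So $W_i\ge0$ if $\varepsilon_0$ is small. ∎

### C. The collapse

**The logit $x$ falls.** As long as $x_t>0$ after $t_0$, every step favors task 1. At $t_0$ we have $U(x)\le\mathcal O(1/\varepsilon)$. By Lemma 3(a), there is $t_1\ge t_0$, reached in time $\mathcal O(\varepsilon^{-2})$, with $x_{t_1}\le0$.

**It stays at most 2.** Suppose that $t>t_1$ is the first later index with $x_t>2$. Let $s-1$ be the last index before $t$ at which $x\le0$. Then $x_s\le1/4$, and $x_i\in I_1$ for $s\le i<t$. By (10), $\Psi_t<\Psi_s$. Since $x_t>x_s$, this forces $y_t<y_s$. So $f_1$ has fallen by at least
$$\delta\big(\sigma(2)-\sigma(1/4)\big)>\delta/4,$$
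which contradicts Lemma 3(b). Thus $x_t\le2$ for all $t\ge t_1$.

**The logit $y$ falls.** Now (10) holds at every step after $t_1$, and $\Psi_{t_1}\le\mathcal O(\varepsilon^{-2})$. So there is $t_2\ge t_1$, reached in time $\mathcal O(\varepsilon^{-2})$, such that
$$\Psi_t\le U(m^{-1}(b_2))+\tfrac\delta8U(y^*-2)\qquad\text{for all }t\ge t_2 .$$
From then on, $y_t\ge y^*-2$ implies $m(x_t)\le b_2$, so such a step favors task 2. Also, $U(y_{t_2})\le\mathcal O(\varepsilon^{-2})$. By Lemma 3(a), there is $t_3\ge t_2$, reached in time $\mathcal O(\varepsilon^{-2})$, with $y_{t_3}\le y^*-2$.

**It stays at most $y^*$.** Otherwise, as before, there are $t>s>t_3$ with $y_s\le y^*-7/4$, $y_t>y^*$, and $y_i\in I_2$ for $s\le i<t$. These steps favor task 2. By (10), $x_t<x_s$. Moreover,
$$\sigma(y^*-7/4)\le\exp(-7/4)\,\frac{\delta}{1-\delta}\le\frac\delta2 .$$
So $f_2$ has fallen by at least $\delta^2/2$, which contradicts Lemma 3(b).

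For all $t\ge t_3$ we conclude that $f_1\le\sigma(y^*)+\delta=2\delta$ and $f_2\le m(2)+\delta\le2\delta$. This proves part 3. ∎

**Proof of Corollary 1.** Proposition 1 and Theorem 1 give the upper bound on the number of steps, because $\epsilon_{\rm app}=\mathcal O(\varepsilon)$. In the original scale, each task loses at least $\zeta(1-3\delta)\ge\zeta/4$, while $\kappa_0\le\zeta/64$. Proposition 2, with $L=\zeta$, gives the lower bound. ∎

## Appendix D. Proof of Theorem 2

Give initial mass $1/(4K)$ to each of the states $O$ and $B$ in each copy. In copy $j$, let task $k$ use
$$\omega=\varepsilon(\mathbb 1\{k=j\}-\bar\lambda_j),\qquad\tau=\eta\varepsilon .$$
The TD equations decouple, so the critics remain exact on the original states. Put $n=\gamma(1-\gamma)/(4K)$, and take $\varepsilon\le1/40$ with $516\varepsilon^2\le\eta$.

Let $u^{(j)}$ be the two logits of copy $j$. By Lemma 1, for every $\lambda\in\Lambda$, block $j$ of $\sum_k\lambda_ke^k$ is within $2n\varepsilon\eta$ of
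$$n\varepsilon(\lambda_j-\bar\lambda_j)R(u^{(j)}).$$
In particular, $\|\sum_k\bar\lambda_ke^k\|\le2\sqrt Kn\varepsilon\eta$. Applying (3) with $\lambda=\bar\lambda$ gives
$$\limsup_{T\to\infty}\frac1{S_T}\sum_{t<T}\beta_t\|\varrho_t\|^2\le\frac{8Kn^2\varepsilon^2\eta^2}{\mu^2}. \tag{13}$$

Each $u^{(j)}$ follows the recursion of Lemma 2, with $\frac12\beta_tn\varepsilon\eta\le\tau_t\le\beta_tn\varepsilon\eta$ and $|\omega_t|\le\beta_tn\varepsilon$. So the lemma applies with $M=2/\eta$ when $\varepsilon$ is small and every $u^{(j)}$ starts away from zero. For all large $t$,
$$\|\varrho_t\|\ge n\varepsilon\big(c_1\|\lambda_t-\bar\lambda\|-2\sqrt K\eta\big).$$
With (13), the limiting average of $\|\lambda_t-\bar\lambda\|^2$ is at most $24K\eta^2/(\mu c_1)^2$.

On the original coordinates, $\varrho_t$ equals $\sum_k\lambda_{t,k}\nabla J^k(\theta_t)$. Therefore
$$\|\nabla(\bar\lambda^\top J)(\theta_t)\|\le\|\varrho_t\|+\frac{\sqrt KC_\phi}{1-\gamma}\|\lambda_t-\bar\lambda\|,$$
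and the theorem follows. ∎

## Appendix E. Fixed preferences and the audit

**Proof of Proposition 3.** Let $F=\lambda^\top J$ and $\bar\epsilon=\epsilon_{\rm app}\sup\|\psi_\theta\|$. Since $F\in[0,1]$, we may assume $\bar\epsilon\le1$.

As a function of $\pi$, $F$ is rational and has no pole on the compact polytope of policies. By the softmax chain rule, $\|\nabla_\theta F\|$ extends to a continuous semialgebraic function on this polytope. It vanishes exactly at the critical points of the restrictions of $F$ to the open faces.

We use two facts from [19].

- A smooth semialgebraic function on a smooth semialgebraic manifold has finitely many critical values (Theorem 9.6.2).
- If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $f$ does, then $|g|\le C_0|f|^p$ for some $C_0$ and $p\in(0,1]$ (Corollary 2.6.7).

So the values of $F$ at these critical points form a finite set $\mathcal C$, and $\operatorname{dist}(F,\mathcal C)\le C_0\|\nabla_\theta F\|^p$.

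Smoothness and $\beta_i\le1/L$ give
$$F(\theta_{i+1})-F(\theta_i)\ge\frac{\beta_i}2\big(\|\nabla F(\theta_i)\|^2-\bar\epsilon^2\big).$$
A step that lowers $F$ therefore starts within $C_0\bar\epsilon^{\,p}$ of $\mathcal C$, and lowers $F$ by at most $\bar\epsilon^2/2$. If $F(\theta_t)<F(\theta_s)$, every value between the two is crossed by such a step. Hence
$$F(\theta_s)-F(\theta_t)\le|\mathcal C|\,(2C_0\bar\epsilon^{\,p}+\bar\epsilon^2).\qquad ∎$$

**Proof of Theorem 3.** Since $\langle\hat g^k_t,\varrho_t\rangle\ge\|\varrho_t\|^2$ and $\beta\le1/L$,
$$J^k(\theta_{t+1})-J^k(\theta_t)\ge\beta\|\varrho_t\|\big(\tfrac12\|\varrho_t\|-\bar\epsilon\big). \tag{14}$$
A stretch of path length $\ell$ therefore costs each task at most $\ell\bar\epsilon$.

Call $\theta_0$ and the iterates that pass an audit *checkpoints*. Each step has length at most 1. So the path from a checkpoint to the next one, or to the end of the run, has length less than 2. Estimated returns do not decrease along the checkpoints, so a task loses at most $2\bar\epsilon$ between any two of them. An interval with no checkpoint costs at most $2\bar\epsilon$. Any other interval splits, at its first and last checkpoints, into three parts that cost at most $2\bar\epsilon$ each. This proves the first claim.

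Let $\varrho_{\min}=\min_t\|\varrho_t\|$. If an audit fails after a stretch of length $\ell\ge1$, some task has gained less than $2\bar\epsilon$ over that stretch. Then (14) gives $\ell(\varrho_{\min}/2-\bar\epsilon)<2\bar\epsilon$, so $\varrho_{\min}\le6\bar\epsilon$. If no audit fails and $\varrho_{\min}\ge4\bar\epsilon$, summing (14) gives $\beta T\varrho_{\min}^2/4\le1$. In all cases $\varrho_{\min}\le6\bar\epsilon+2/\sqrt{\beta T}$. At the output, $\|\varrho^*\|\le\varrho_{\min}+\bar\epsilon$, which proves the second claim. ∎
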